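# A Short Convergence Proof for the Bazaraa–Goode Algorithm for Linearly Constrained Problems

Claude

*Autonomous unpublished manuscript*

Bazaraa and Goode proved that, for a twice continuously differentiable objective and linear inequality constraints, every accumulation point of their algorithm is a Kuhn–Tucker point of a slightly perturbed problem. We give a short direct proof. One Taylor inequality controls both the step size estimate and the Armijo search, and one comparison with a fixed direction passes to the limit. No stability theory for quadratic programs is needed. When the iterates converge to a point satisfying the second order conditions of Bazaraa and Goode, the same expansion also gives their result that the first trial step is eventually accepted.

## 1. INTRODUCTION

We consider the problem

$$\text{P: minimize } f(x) \quad\text{subject to}\quad a_j^t x\leqslant b_j,\quad j=1,\dots,l,$$

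where $f$ is twice continuously differentiable on $R^n$, with Hessian $H$. Norms are Euclidean, and $t$ denotes transposition.

The algorithm of Bazaraa and Goode [2] obtains its direction by projecting a multiple of the negative gradient onto the cone defined by the nearly binding constraints. It estimates a step size from a second difference of $f$, following Mukai [8], and then applies the search of Armijo [1]. Their main theorem [2, Theorem 3.1] says that all accumulation points are approximate Kuhn–Tucker points.

Their proof, the only one we know for this algorithm, is by contradiction. Near a point violating the conclusion, it bounds the direction away from zero, using Daniel's stability theorem for quadratic programs [5]. It then bounds the numerator and the denominator of the step size estimate separately. A further uniform continuity argument bounds the number of Armijo trials. A related least-distance procedure of the same authors was studied by Xue [10].

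There are two standard general approaches to such theorems. One uses gradient-related directions; see Bertsekas [3]. Checking its hypothesis here requires the first of the two lemmas in [2]. The other, going back to [1], obtains a lower bound on the step from a quadratic upper bound on $f$. Recent examples are Lapucci et al. [7, Section 3] and Sharifi, Wang, and Fazlyab [9, Proposition 1]. These two results start the search from a fixed step, and [7] passes to the limit through a continuous measure of stationarity. In the present algorithm the first trial step is computed from function values, and the direction can jump when the set of nearly binding constraints changes.

We adapt the second approach. The point is that the numerator of Mukai's estimate and the Taylor bound on its denominator contain the same factor, the squared length of the direction. This factor cancels. Hence the direction need not be bounded away from zero, and the inequality that handles the Armijo search handles the estimate as well. The passage to the limit is an elementary lower semicontinuity argument, of the kind used by Calamai and Moré [4] for the projected gradient; see also Kolda, Lewis, and Torczon [6] for stationarity measures on cones of nearly binding constraints. The ingredients are thus classical, and our contribution is the shorter argument. The cited results are not used in it.

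Section 2 recalls the algorithm. Section 3 contains the whole proof of the main theorem. Section 4 recovers the three local theorems of [2], under the same convergence and second order assumptions, and improves the constant in the last of them.

## 2. DESCRIPTION OF THE ALGORITHM

Fix positive parameters $c,z,\delta,\varepsilon$. For a feasible point $x$, put

$$I(x)=\{j: a_j^t x\geqslant b_j-c\},\qquad C(x)=\{w: a_j^t w\leqslant 0 \text{ for } j\in I(x)\},$$

and consider the problem

$$D(x)\text{: minimize } \nabla f(x)^t w+\tfrac12 z\|w\|^2\quad\text{subject to}\quad w\in C(x).$$

Its objective is a strictly convex quadratic, so it has exactly one solution. The algorithm of [2] runs as follows.

*Step 0.* Take a feasible $x_0$, and set $\delta_0=\delta$ and $i=0$.

*Step 1.* Find the solution $w_i$ of $D(x_i)$. Stop if $w_i=0$.

*Step 2.* Set $d_i=\beta_iw_i$, where

$$\beta_i=\min\Big\{1,\ \frac{b_j-a_j^tx_i}{a_j^tw_i}\ \text{ for all } j \text{ with } a_j^tw_i>0\Big\}.\tag{2.1}$$

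*Step 3.* Compute $\Delta_i=f(x_i+\varepsilon d_i)+f(x_i-\varepsilon d_i)-2f(x_i)$ and test whether

$$\Delta_i\geqslant\varepsilon^2\delta_i\|d_i\|^2.\tag{2.2}$$

If so, set $\lambda_i=-\varepsilon^2\nabla f(x_i)^td_i/\Delta_i$ and $\delta_{i+1}=\delta_i$. If not, set $\lambda_i=1$ and $\delta_{i+1}=\delta_i/2$.

*Step 4.* Set $\alpha_i=\min\{1,\lambda_i\}$, and let $k_i$ be the least integer $k\geqslant0$ for which

$$f(x_i+2^{-k}\alpha_id_i)-f(x_i)\leqslant\tfrac13\,2^{-k}\alpha_i\nabla f(x_i)^td_i.\tag{2.3}$$

Set $x_{i+1}=x_i+2^{-k_i}\alpha_id_i$, increase $i$ by one, and return to Step 1.

DEFINITION 2.1. A feasible point $x^*$ is a *c-KT point* if zero solves $D(x^*)$.

We add three remarks, all implicit or explicit in [2].

1. A $c$-KT point $x^*$ is a Kuhn–Tucker point of the problem obtained from P by replacing $b_j$ with $a_j^tx^*$ for $j\in I(x^*)$. This changes each $b_j$ by at most $c$.

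2. If $a_j^tw_i>0$, then $j\notin I(x_i)$. Hence *every numerator in (2.1) exceeds $c$.*

3. A nonzero $w_i$ has negative objective value in $D(x_i)$, so it is a descent direction. Thus $\beta_i$ and $\lambda_i$ are positive, $k_i$ is finite, and $f(x_{i+1})<f(x_i)$. By (2.1), all iterates are feasible.

## 3. ACCUMULATION POINTS OF THE ITERATES

Lemma 3.1 bounds the decrease of $f$ in one iteration, and Theorem 3.1 follows by taking a limit.

Write $\sigma_i=-\nabla f(x_i)^tw_i$. On the ray $\{sw_i:s\geqslant0\}\subset C(x_i)$, the objective of $D(x_i)$ is least at $s=1$. Setting its derivative there equal to zero gives

$$\sigma_i=z\|w_i\|^2.\tag{3.1}$$

We measure all steps along $w_i$. Step 4 then starts from $s=\alpha_i\beta_i$ and halves $s$ until

$$f(x_i+sw_i)-f(x_i)\leqslant-\tfrac13s\sigma_i.\tag{3.2}$$

LEMMA 3.1. *Let $K$ be a set of nonterminal iterations such that $\{x_i:i\in K\}$ is bounded. Then there is $\tau>0$ such that*

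$$f(x_i)-f(x_{i+1})\geqslant\tfrac16\tau\sigma_i\qquad\text{for all } i\in K.$$

*Proof.* Throughout, $i\in K$. By (3.1), $\|w_i\|\leqslant\|\nabla f(x_i)\|/z$. So the vectors $w_i$ and the points $x_i+sw_i$ with $|s|\leqslant1+\varepsilon$ lie in a bounded set. Choose $\tau\in(0,1]$ so small that $\tau a_j^tw_i\leqslant c$ for all $i,j$, and $\tau\|H\|\leqslant z$ at all these points. Then $\beta_i\geqslant\tau$ by Remark 2, and Taylor's theorem with (3.1) gives

$$f(x_i+sw_i)-f(x_i)\leqslant\sigma_i\Big(-s+\frac{s^2}{2\tau}\Big)\qquad\text{for } |s|\leqslant1+\varepsilon.\tag{3.3}$$

Adding the cases $s=\pm\varepsilon\beta_i$ gives $\Delta_i\leqslant\varepsilon^2\beta_i^2\sigma_i/\tau$. Hence, when (2.2) holds,

$$\lambda_i\beta_i=\varepsilon^2\beta_i^2\sigma_i/\Delta_i\geqslant\tau.$$

Whatever the outcome of (2.2), the first trial step $\alpha_i\beta_i$ is therefore at least $\tau$. By (3.3), every $s\in(0,\tau]$ satisfies (3.2). So the halving stops at some $s\geqslant\tau/2$, and (3.2) gives the assertion. ∎

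THEOREM 3.1 (Bazaraa and Goode). *If the algorithm stops, its last iterate is a c-KT point. If it does not stop, every accumulation point of $\{x_i\}$ is a c-KT point.*

*Proof.* The first statement is the stopping rule. For the second, let $x_i\to x^*$ along an infinite set $K$; then $x^*$ is feasible. The decreasing sequence $f(x_i)$ converges to $f(x^*)$, so Lemma 3.1 gives $\sigma_i\to0$ along $K$.

Fix $v\in C(x^*)$. Each strict inequality $a_j^tx^*<b_j-c$ persists near $x^*$. So for large $i\in K$ we have $I(x_i)\subset I(x^*)$, and hence $v\in C(x_i)$. Comparing $v$ with $w_i$ in $D(x_i)$, we get

$$\nabla f(x_i)^tv+\tfrac12z\|v\|^2\geqslant-\sigma_i+\tfrac12z\|w_i\|^2\geqslant-\sigma_i.$$

In the limit, $\nabla f(x^*)^tv+\frac12z\|v\|^2\geqslant0$. Thus zero solves $D(x^*)$. ∎

The proof of the main theorem is now complete. The next two remarks are not needed elsewhere.

4. If the whole sequence is infinite and bounded, summing Lemma 3.1 gives $\sum\|w_i\|^2<\infty$. In particular, $\min_{i<N}\|w_i\|=O(N^{-1/2})$.

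5. The proof in [2] uses only the continuity of $\nabla f$, although $f$ is assumed there to be twice continuously differentiable. That case can also be treated without [5]. Only the claim $\sigma_i\to0$ needs another argument, for which we follow the estimates of [2]. Suppose $\sigma_i\geqslant\eta>0$ on an infinite subset of $K$. On this subset $w_i$ is bounded and $\beta_i$ is bounded away from zero, as before, and $\Delta_i$ is bounded by continuity. So the first trial step, which is $\beta_i$ or $\varepsilon^2\beta_i^2\sigma_i/\Delta_i$, is bounded away from zero. Uniform continuity of $\nabla f$ on bounded sets gives (3.2) for all $s$ in a fixed interval $(0,\tau']$. Hence $f(x_i)-f(x_{i+1})$ is bounded away from zero on the subset, contradicting the convergence of $f(x_i)$.

## 4. EVENTUAL ACCEPTANCE OF THE FIRST TRIAL STEP

We now suppose that the iterates converge, and replace inequality (3.3) by an asymptotic equality. The hypothesis is that of [2, Definition 4.1], except that we omit the existence of multipliers, which we do not use.

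DEFINITION 4.1. A feasible point $x^*$ satisfies the *second order conditions with constant $\gamma>0$* if

(i) $a_j^tx^*>b_j-c$ for all $j\in I(x^*)$, and

(ii) $e^tH(x^*)e>\gamma$ for every unit vector $e\in C(x^*)$ with $\nabla f(x^*)^te\leqslant0$.

LEMMA 4.1. *Let the algorithm generate an infinite sequence $x_i\to x^*$, where $x^*$ satisfies Definition 4.1. Put $e_i=w_i/\|w_i\|$ and $h_i=e_i^tH(x^*)e_i$. Then $\beta_i=1$ for large $i$, $\liminf h_i>\gamma$, and*

$$f(x_i+sw_i)-f(x_i)=\|w_i\|^2\big[-zs+\tfrac12s^2(h_i+o(1))\big]\tag{4.1}$$

*as $i\to\infty$, uniformly for $|s|\leqslant1+\varepsilon$.*

*Proof.* Lemma 3.1, applied to all iterations, gives $w_i\to0$. Hence $\beta_i=1$ for large $i$ by Remark 2, and (4.1) follows from Taylor's theorem, (3.1), and the continuity of $H$.

Choose a subsequence along which $h_i$ tends to its lower limit and $e_i$ tends to a unit vector $e$. By (i), $I(x^*)\subset I(x_i)$ for large $i$, so $e\in C(x^*)$. Since $\nabla f(x_i)^te_i<0$, we also have $\nabla f(x^*)^te\leqslant0$. By (ii), $\liminf h_i=e^tH(x^*)e>\gamma$. ∎

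THEOREM 4.1. *Under the hypotheses of Lemma 4.1, the following hold for all large $i$:*

(a) *test (2.2) is passed;*

(b) $k_i=0$;

(c) *if $z\leqslant\gamma$, then $\alpha_i=\lambda_i<1$.*

*Proof.* For large $i$ we have $d_i=w_i$, and adding the cases $s=\pm\varepsilon$ of (4.1) gives

$$\Delta_i=\varepsilon^2q_i\|w_i\|^2,\qquad\text{where } q_i=h_i+o(1)>\gamma.$$

Test (2.2) thus reads $q_i\geqslant\delta_i$. A failure at such an $i$ requires $\delta_i>\gamma$ and halves $\delta_i$. Since $\delta_i$ never increases, there are only finitely many failures, which proves (a). After the last of them $\lambda_i=z/q_i$, which proves (c).

Finally, $\alpha_i\leqslant\min\{1,z/q_i\}$, so (4.1) gives

$$f(x_i+\alpha_iw_i)-f(x_i)\leqslant\alpha_i\sigma_i\Big[-1+\frac{h_i+o(1)}{2q_i}\Big].$$

The bracket tends to $-\frac12$. Hence the first trial step satisfies (3.2) for large $i$, which proves (b). ∎

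Parts (a) and (b) are Theorems 4.1 and 4.2 of [2]. Part (c) is Theorem 4.3 of [2], where $z<\gamma/4$ is required.

The condition $z\leqslant\gamma$ cannot be relaxed in general. Given $z>\gamma$, choose $h$ with $\gamma<h<z$, and minimize $\frac12hx^2$ subject to $x\leqslant1+2c$, with $x_0=1$ and $\delta\leqslant h$. The iterates $x_i=(1-h/z)^i$ converge to $0$, which satisfies Definition 4.1 with constant $\gamma$. Yet $\lambda_i=z/h>1$ for every $i$.
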